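# Dominance of Truth-Telling in Stochastic Dynamic Systems Beyond LQG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Kumar asked whether truth-telling can be made dominant, in the sense of backward induction, when agents are stochastic dynamic systems with private states. They proposed a mechanism for Linear-Quadratic-Gaussian (LQG) agents with known parameters. They conjectured that none exists for general systems, or when the parameters are unknown. We study these questions for independent agents over a finite horizon, requiring exact social efficiency.

With one round of bids per period, a mechanism exists whenever the social action-value function is *separable*. Separability is also necessary for a class of systems with discrete allocations, continuous states and full-support shocks. For linear-quadratic agents with known matrices, we give a mechanism that allows arbitrary square-integrable noise of unknown law and makes truth-telling uniquely dominant after every history. The mechanism of Ma and Kumar loses this property after a false bid.

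With several rounds per period, truth-telling can be made uniquely dominant in every finite system satisfying an identifiability condition, which holds for almost all transition probabilities.

Finally, we prove both conjectures for this notion of dominance. In a two-agent, three-period LQG system, one private parameter can rule out all one-round mechanisms. For an explicit two-period nonlinear system, no fixed finite number of rounds suffices.

## I. Introduction

An Independent System Operator (ISO) must balance generation and consumption while maximizing the total utility of agents whose circumstances it cannot observe. In a static market, Groves payments [2] make honest bidding optimal whatever the others bid. When the agents are stochastic dynamic systems, the ISO must ask for information repeatedly. A false bid by one agent then distorts the ISO's forecast, and another agent may profit by offsetting it.

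Ma and Kumar [1] formulated dominance for this setting by backward induction. At each time, truth-telling should be the unique dominant bid, given that everybody behaves rationally later. Their main result, Theorem 5 of [1], asserts this property and social efficiency for a layered mechanism, when the agents are LQG with known parameters. They conjectured that neither the restriction on the dynamics nor the knowledge of the parameters can be dropped in general.

We extend the conclusion of that theorem in three ways.

1. **Separable systems.** One round of bids per period suffices whenever the interaction between agents' states in the action-value function does not involve the current allocation (Theorem 1). For the *rich* systems of Section IV-B, this condition is also necessary (Theorem 2).
2. **Linear-quadratic systems.** If the system and cost matrices are known, the noise may be non-Gaussian, colored, partially observed and of unknown law. Truth-telling is uniquely dominant, and welfare is optimal among all policies, linear or not. With at least three agents, the budget can be balanced exactly (Theorem 3). A new mechanism is needed even in the LQG case, because the layered mechanism is not dominant after a false bid (Example 1).
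3. **Finite nonlinear systems.** For arbitrary utilities and almost all transition probabilities, finitely many rounds per period give unique dominance and exact efficiency (Theorem 5).

We also prove the two conjectures, with dominance understood as in Definition 1 below. Theorem 4 treats unknown LQG parameters under one round per period, as in [1]. Theorem 6 treats general systems under any fixed finite number of rounds. Both allow arbitrary messages, payments and randomization.

Section II reviews related work, and Section III formulates the problem. Sections IV, V and VI treat separable, linear-quadratic and general systems, respectively. Section VII concludes.

## II. Related Works

Bergemann and Välimäki [3] and Athey and Segal [4] construct efficient dynamic mechanisms in which truth-telling is a best response to truth-telling. Bergemann and Bojko [5] extend them to privately known transition kernels, in periodic ex post equilibrium. Csóka et al. [6] guarantee a truthful agent an expected utility against arbitrary opponents, without making truth-telling a best response to them. Satchidanandan and Dahleh [7] obtain a relaxed form of dominance in repeated two-stage games. Penta [8] studies robust dynamic implementation by backward-induction reasoning, with sufficient conditions based on single crossing and limited interdependence.

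Once an agent may lie, its true state affects the others through its future bids, so the problem has interdependent values. Our negative results are dynamic relatives of those of Jehiel and Moldovanu [9] and Jehiel et al. [10]. A static form of separability appears in [11]. The proofs adapt the payment-uniqueness argument of Holmström [12] and the monotonicity argument of Rochet [13].

The repeated bids and fines of Section VI-A are due to Abreu and Matsushima [14] and, in sequential form, Glazer and Perry [15]. Chen et al. [16] combine this device with scoring rules in static problems, and Liu [17] uses later reports to discipline earlier ones. We use the quadratic score [18] on an agent's own next bid. The budget-balancing step in Section V-A follows Groves and Loeb [19].

We are not aware of an earlier characterization of dominance in the sense of [1], or of an earlier proof of either conjecture.

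## III. Dominance in Stochastic Dynamic Systems

There are $N\ge2$ agents and times $t=0,\dots,T-1$. Agent $i$ privately observes its state $s_i(t)\in S_i$, which includes any private parameters. The ISO chooses a feasible allocation $u(t)$, for example a vector with $\sum_i u_i(t)=0$. Agent $i$ obtains utility $F_{i,t}(s_i,u)$. Its next state is drawn from $P_{i,t}(\cdot\mid s_i,u)$, independently of the other agents. Its *net utility* is its total utility minus its total payment.

The optimal social welfare is given by $V_T=0$ and

$$
Q_t(s,u)=\sum_iF_{i,t}(s_i,u)+\mathbb E[V_{t+1}(s')\mid s,u],\qquad V_t(s)=\max_uQ_t(s,u).
$$

Let $u_t^*(s)$ attain the maximum. All functions are assumed measurable. Utilities and payments are assumed integrable, also when an agent bids as if it had another state.

A *mechanism* holds a fixed finite number of rounds at each time. In each round the agents simultaneously send messages from arbitrary sets, after which the ISO may randomize. After the last round the ISO sets the allocation and payments. A *one-round* mechanism has one round at each time.

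The *history* $h$ lists all earlier messages and random draws of the ISO. A strategy prescribes a message $\sigma_i(h,s_i)$. Let $W_i(h,s,m)$ be agent $i$'s expected remaining net utility when the true states are $s$, the current messages are $m$, and $\sigma$ is followed afterwards. Put $J_i(h,s)=W_i(h,s,\sigma(h,s))$.

**Definition 1.** The profile $\sigma$ is *sequentially dominant* if

$$
W_i\big(h,s,(\sigma_i(h,s_i),m_{-i})\big)\ge W_i(h,s,m)\quad\text{for all }i,h,s,m. \tag{1}
$$

It is *uniquely* sequentially dominant if, at each $(h,s_i)$, no other message is optimal against all $(s_{-i},m_{-i})$.

**Definition 2.** A mechanism *solves* the system if it has a sequentially dominant profile that attains expected welfare $V_0(s)$ from every initial state $s$.

Unique sequential dominance formalizes dominance for the rational agents of [1]. For such agents, nothing is lost by excluding earlier private states from the arguments of $\sigma_i$. By backward induction, $W_i$ does not depend on them, so neither does a unique dominant message. Our impossibility results do not otherwise use uniqueness.

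By dynamic programming, (1) also rules out profitable deviations over several rounds, provided the others follow $\sigma$ after the current round.

**Example 1 (the layered mechanism).** Let $N=2$, $T=3$ and $u_1=-u_2=u$. The dynamics are $x_i(t+1)=x_i(t)+u_i(t)+w_i(t)$ with standard Gaussian noise, and the utilities are $-x_i^2-u_i^2$. Then $u_2^*=0$, $u_1^*=-(x_1-x_2)/4$, and

$$
Q_0(x,u)=-5u^2-3(x_1-x_2)u+\text{terms free of }u.
$$

In the mechanism of [1], agents bid their initial states and then their noises. The ISO applies the optimal feedback to the recorded state $\hat x$ generated by these bids. Summed over the layers, each agent receives the other's utility along the recorded trajectory, less terms depending only on the other's bids.

A bid at time 2 does not affect the bidder, so take it to be truthful. At time 1, agent $i$'s unique dominant bid makes $\hat x_i(1)=x_i(1)$. Thus an agent that bid $x_i(0)+e_i$ at time 0 now bids $w_i(0)-e_i$.

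Given this correction, agent 1's expected net utility at time 0 is $Q_0(x,u(0))$ plus terms it cannot affect, where

$$
u(0)=-\tfrac3{10}(x_1-x_2+e_1-e_2).
$$

Its best choice is $e_1=e_2$, so truth-telling is not dominant. Hence Theorem 5 and Corollary 1 of [1] do not hold as stated for this mechanism. The argument there covers an agent that has always been truthful and whose opponents bid their true noises from the next time on. $\square$

## IV. Separable Systems

**Definition 3.** A system is *separable* if, for every $t$, there are functions $G_{i,t}$ and $R_t$ with

$$
Q_t(s,u)=\sum_iG_{i,t}(s_i,u)+R_t(s). \tag{2}
$$

This holds whenever $Q_t$ is a quadratic polynomial, as for LQG agents with known parameters. It also holds, for arbitrary utilities and allocation constraints, whenever the transitions do not depend on the allocation.

### A. A One-Round Mechanism

Fix a reference state $o_i\in S_i$ for each agent. Put $H_{i,0}=0$ and, for $t\ge1$,

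$$
H_{i,t}(s_{-i},u)=\int V_t(z,s_{-i})\,P_{i,t-1}(dz\mid o_i,u).
$$

At time $t$ the agents bid states $\hat s$. The ISO chooses $u=u_t^*(\hat s)$ and charges

$$
p_i(t)=F_{i,t}(o_i,u)-Q_t\big((o_i,\hat s_{-i}),u\big)+H_{i,t}\big(\hat s_{-i},u(t-1)\big).
$$

**Theorem 1.** *This mechanism solves every separable system, with truth-telling as the sequentially dominant profile. Truth-telling is uniquely sequentially dominant if the optimal allocations are unique and, at each time, any two states of an agent call for different allocations against some states of the others.*

*Proof.* We show by backward induction that truth-telling satisfies (1) and that

$$
J_i(h,s)=V_t(s)-H_{i,t}(s_{-i},u(t-1)) \tag{3}
$$

at every history. Both sides vanish at $t=T$.

Assume (3) at time $t+1$. Let $u=u_t^*(\hat s)$ and $H=H_{i,t}(\hat s_{-i},u(t-1))$. By independence, the expectation of $H_{i,t+1}(s'_{-i},u)$ is $\mathbb E[V_{t+1}\mid(o_i,s_{-i}),u]$. Hence

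$$
W_i(h,s,\hat s)=Q_t(s,u)-Q_t\big((o_i,s_{-i}),u\big)+Q_t\big((o_i,\hat s_{-i}),u\big)-H.
$$

Setting $\hat s=s$ gives (3). By (2), the right side equals $Q_t((s_i,\hat s_{-i}),u)$ plus terms involving neither $u$ nor $\hat s_i$. It is therefore maximized by $\hat s_i=s_i$. Under the additional assumptions, each false bid is strictly worse against some $\hat s_{-i}$. Efficiency follows from the choice of $u$. $\blacksquare$

### B. Necessity of Separability

**Definition 4.** A system is *rich* if the following hold.

1. Each $u_i$ ranges over a finite integer interval $\mathcal U_i$ with at least two points, and the feasible allocations are those with $\sum_iu_i=0$.
2. The state is $s_i=(x_i,\xi_i)$, where $x_i$ lies in a compact box with nonempty interior and $\xi_i\in\mathbb R^{\mathcal U_i}$. The utility is $f_{i,t}(x_i,u_i)+\xi_i(u_i)$, with $f_{i,t}$ continuous.
3. The next value of $x_i$ has a positive, jointly continuous density given $(x_i,u_i)$. The shocks $\xi_i$ are independent fresh draws with positive densities and finite means.

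In a rich system, $Q_t(s,u)=\bar Q_t(x,u)+\sum_j\xi_j(u_j)$ with $\bar Q_t$ continuous.

Call a function of $x$ *$i$-additive* if it is a function of $x_i$ plus a function of $x_{-i}$. Changing one coordinate at a time shows that a function that is $i$-additive for all $i$ is a sum of functions of the individual $x_i$.

**Theorem 2.** *A rich system is solved by a one-round mechanism if and only if it is separable.*

*Proof.* Only necessity remains. Call a history $h$ at time $t$ *good* if play from $(h,s)$ attains $V_t(s)$ for Lebesgue almost every $s$. The initial history is good.

At a good history, almost every $\hat s$ is *regular*, in the following sense. The maximizer $u_t^*(\hat s)$ is unique, and the messages $\sigma(h,\hat s)$ lead almost surely to this allocation and to a good history. The last assertion uses positivity of the densities. In particular, good histories exist at all times.

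*Step 1: continuation payoffs.* We claim that at every good history, $J_i(h,s)-V_t(s)$ agrees almost everywhere with a function of $s_{-i}$. This is trivial at time $T$. Assume it at time $t+1$.

Fix a good $h$. Fix $\hat s_{-i}$ such that $E=\{\hat s_i:\hat s\text{ is regular}\}$ has full measure; almost every $\hat s_{-i}$ qualifies. For $\hat s_i\in E$ and any true $s$, the induction hypothesis gives

$$
W_i(h,s,\sigma(h,\hat s))=Q_t(s,u_t^*(\hat s))+\kappa(\hat s_i,s_{-i}).
$$

Here $\kappa$ does not depend on $s_i$, because the law of the next history and of $s'_{-i}$ does not depend on $s_i$ once the messages are given.

Apply (1) in both directions to two points of $E$ with the same allocation. Their values of $\kappa$ must agree, so we may write $\kappa(u,s_{-i})$. Let $C_u$ be the closure of the set of points of $E$ with allocation $u$. By (1) and continuity, for $s_i\in C_u\cap C_{u'}$ and all $s_{-i}$,

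$$
Q_t(s,u)+\kappa(u,s_{-i})=Q_t(s,u')+\kappa(u',s_{-i}). \tag{4}
$$

At $s_{-i}=\hat s_{-i}$ both allocations are optimal, so $\kappa(u,\hat s_{-i})=\kappa(u',\hat s_{-i})$. The finitely many closed sets $C_u$ cover the connected set $S_i$. Hence $\kappa(\cdot,\hat s_{-i})$ is constant. This proves the claim, and so (4) holds at all times.

*Step 2: additivity.* Let $u,u'$ be feasible allocations that differ by a transfer of one unit between $i$ and another agent. Choose $\hat s_{-i}$ as in Step 1, with each $\hat\xi_j$ in $(\Lambda,\Lambda+1)$ at the levels $u_j,u'_j$ and in $(0,1)$ elsewhere. Given any $x_i$, put $\xi_i(u_i)=\Lambda$, choose $\xi_i(u_i')=\Lambda+O(1)$ so that $u$ and $u'$ tie, and put $\xi_i=0$ elsewhere.

Every other feasible allocation gives some agent $j$ a level outside $\{u_j,u_j'\}$. For large $\Lambda$ it is therefore strictly worse, uniformly in $x_i$. Hence $(x_i,\xi_i)\in C_u\cap C_{u'}$.

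Let $D=\bar Q_t(\cdot,u)-\bar Q_t(\cdot,u')$. Subtracting (4) at $\hat s_{-i}$ from (4) at $s_{-i}$ shows that $D(x_i,x_{-i})-D(x_i,\hat x_{-i})$ does not depend on $x_i$. Thus $D$ is $i$-additive.

Any two feasible allocations are joined by feasible unit transfers. A transfer between two other agents can be routed through $i$, since $u_i$ can be raised or lowered. So for any fixed feasible $u^0$, each difference $\bar Q_t(\cdot,u)-\bar Q_t(\cdot,u^0)$ is $i$-additive for every $i$. This gives (2) with $R_t=\bar Q_t(\cdot,u^0)$. $\blacksquare$

## V. Linear Systems with Quadratic Costs

### A. Known Matrices and Arbitrary Noise

Let $x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t)$, with vector states and inputs and $\sum_iu_i(t)=0$. The one-step utility is

$$
-x_i^\top C_ix_i-u_i^\top D_iu_i+c_i(t)^\top x_i+d_i(t)^\top u_i,\qquad C_i\succeq0,\quad D_i\succ0.
$$

The ISO knows only $A_i,B_i,C_i,D_i$. The initial state, noises and linear coefficients of agent $i$ are square-integrable, with an arbitrary joint law.

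Agent $i$'s information is an increasing family of $\sigma$-fields $\mathcal F_i(t)$ that does not depend on the allocations. This covers exact and noisy linear observations, since an agent can subtract the effect of its known inputs. The random data and information of different agents are independent. An agent's state, in the sense of Section III, is its record of observations and allocations.

Write each balanced allocation in a fixed basis, and stack these coordinates over time into a vector $U$. Agent $i$'s total utility then has the form

$$
\zeta_i+\theta_i^\top U-\tfrac12U^\top M_iU.
$$

Here $M_i$ is known, while $\zeta_i$ and $\theta_i$ depend only on agent $i$'s random data.

Since $\sum_iM_i\succ0$, Cholesky factorization in reversed order gives $\sum_iM_i=L^\top L$ with $L$ lower triangular and invertible. Define

$$
v=LU,\qquad\eta_i=L^{-\top}\theta_i,\qquad\beta_i(t)=\mathbb E[\eta_i(t)\mid\mathcal F_i(t)],
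$$

where the argument $t$ selects the block for time $t$. Given the past, choosing $u(t)$ is equivalent to choosing $v(t)$.

At time $t$, the ISO asks for $\beta_i(t)$ and receives $\hat\beta_i(t)$. It sets $v(t)=\sum_i\hat\beta_i(t)$ and charges

$$
p_i(t)=\tfrac12|\hat\beta_i(t)|^2-\tfrac12\big(U_t^\top M_iU_t-U_{t-1}^\top M_iU_{t-1}\big).
$$

Here $U_t$ is $U$ with all blocks after time $t$ replaced by zero.

**Theorem 3.** *For these systems the following hold.*

1. *Truth-telling maximizes expected welfare among all square-integrable policies that use the agents' pooled information.*
2. *Fix $t$ and any earlier bids. Let the others' bids from time $t$ on be arbitrary square-integrable functions of their own data, which do not react to agent $i$'s bids from time $t$ on. By deviating, agent $i$ loses the conditional expectation of*
$$
\tfrac12\sum_{\tau\ge t}|\hat\beta_i(\tau)-\beta_i(\tau)|^2,
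$$
*even if it knows all the others' data. In particular, truth-telling is uniquely sequentially dominant.*
3. *If $N\ge3$, the payments can be modified, preserving 1 and 2, so that they sum to zero at every time and for all bids.*

*Proof.* By independence, the expected welfare of an adapted policy is

$$
\mathbb E\sum_i\zeta_i+\sum_t\mathbb E\Big[v(t)^\top\sum_i\beta_i(t)-\tfrac12|v(t)|^2\Big].
$$

Pointwise maximization proves 1.

Agent $i$'s total net utility is

$$
\zeta_i+\sum_\tau\Big[\eta_i(\tau)^\top\hat\beta_i(\tau)-\tfrac12|\hat\beta_i(\tau)|^2\Big]+\sum_\tau\eta_i(\tau)^\top\sum_{j\ne i}\hat\beta_j(\tau).
$$

Its bids from time $t$ on affect only the brackets with $\tau\ge t$. Conditional on $\mathcal F_i(\tau)$ and the others' data, the $\tau$th bracket has mean

$$
\tfrac12|\beta_i(\tau)|^2-\tfrac12|\hat\beta_i(\tau)-\beta_i(\tau)|^2.
$$

This proves the loss formula. Arbitrary current bids followed by truthful ones satisfy its hypothesis, because $\beta_j$ does not depend on any bid. This proves 2.

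Finally, $\sum_ip_i(t)$ is a quadratic form in the bids made so far. Each of its monomials involves at most two agents. Refund that monomial to a third agent. No agent's refund involves its own bids, which proves 3. $\blacksquare$

### B. LQG Systems with Unknown Parameters

Let $N=2$, $T=3$ and $u_1=-u_2=u\in\mathbb R$. The dynamics are $x_i(t+1)=a_ix_i(t)+b_iu_i(t)+w_i(t)$ with independent standard Gaussian noises. The utilities are $-q_ix_i^2-r_iu_i^2$. Assume $0<a_i\le1$ and $b_i,q_i,r_i>0$.

Agent 2's parameters are known. Agent 1 privately knows $\vartheta=(a_1,b_1,q_1,r_1)\in\Theta$, so its state is $(\vartheta,x_1)$. Put

$$
\ell_i=q_ia_ib_i,\qquad\Delta=\sum_i(r_i+q_ib_i^2),\qquad\rho(\vartheta)=\frac{\ell_1b_1+\ell_2b_2}{\Delta}\in(0,1).
$$

**Theorem 4.** *A one-round mechanism solves this system if and only if $\rho$ is constant on $\Theta$. Moreover, even when $\Theta$ is a single point, no one-round solution makes $\sigma_1$ optimal against all strategies of agent 2.*

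For instance, set all parameters to 1. If any one of $a_1,b_1,q_1,r_1$ may also take a second admissible value, however close to 1, no one-round solution exists. The second assertion shows that, for one-round solutions, the exclusion of reacting opponents in Theorem 3 cannot be removed.

We use the following elementary fact.

**Lemma 1.** *If $E\subset\mathbb R$ is dense and $\kappa(y)-\kappa(x)\le C(y-x)^2$ for all $x,y\in E$, then $\kappa$ is constant on $E$.*

*Proof.* Sum the inequality along partitions in $E$ whose mesh tends to zero, in both directions. $\blacksquare$

*Proof of Theorem 4.* Dynamic programming gives $u_2^*=0$, $u_1^*=-(\ell_1x_1-\ell_2x_2)/\Delta$ and

$$
V_1=-\sum_iq_i(1+a_i^2)x_i^2+\frac{(\ell_1x_1-\ell_2x_2)^2}{\Delta}+\text{a function of }\vartheta.
$$

Both $Q_2$ and $Q_1$ have the form (2). The terms of $Q_0$ that involve $u$ are

$$
-\mu(\vartheta)u^2-2\ell_1(1+a_1^2-a_1\rho)x_1u+2\ell_2(1+a_2^2-a_2\rho)x_2u, \tag{5}
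$$

where $\mu>0$ because $V_1$ is concave. If $\rho$ is constant, the system is separable and Theorem 1 applies.

Conversely, take a one-round solution. Call a history *$\vartheta$-good* if play from it is efficient for the parameter $\vartheta$ and almost every $x$. We claim that at such a history at time $t\ge1$, there is a function $c(h,\cdot)$ such that, for every $\vartheta'$ and almost every $x$,

$$
J_1(h,\vartheta',x)\ge V_t(\vartheta',x)+c(h,x_2),\quad\text{with equality if }\vartheta'=\vartheta. \tag{6}
$$

This is trivial at $t=3$. Suppose it holds at $t+1$. Any messages that lead almost surely to an allocation $u$ and a $\vartheta$-good history then give

$$
W_1\ge Q_t(\vartheta',x,u)+\kappa,\quad\text{with equality if }\vartheta'=\vartheta, \tag{7}
$$

where $\kappa$ depends only on $h$, the messages and $x_2$.

Let $t\in\{1,2\}$ and let $h$ be $\vartheta$-good. For almost every $x_2$, the messages of the states $(\vartheta,\hat x_1)$ and $x_2$ have this property for almost every $\hat x_1$, with $u=u_t^*(\vartheta,\hat x_1,x_2)$. By (1) and the equality in (7),

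$$
\kappa(\hat x_1)-\kappa(x_1)\le\frac{\ell_1^2}{\Delta}(\hat x_1-x_1)^2
$$

on a set of full measure. Lemma 1 makes $\kappa$ constant there, which gives the equality in (6).

An agent with parameter $\vartheta'$ can send any of these messages. At $t=2$ it thereby obtains its optimal allocation $0$. At $t=1$ it can obtain a dense set of allocations, since $\ell_1\ne0$. In both cases (7) gives the inequality in (6).

Now consider time 0. Let $s_1=(\vartheta,1)$ and $s_1'=(\vartheta',0)$, and let agent 2 send the message of the state $0$. By efficiency and (5), the message of $s_1$ leads to an allocation $\bar u\ne0$ and a $\vartheta$-good history. The message of $s_1'$ leads to $0$ and a $\vartheta'$-good history. If agent 2's true state is $z$, then (1) and (7) give

$$
\begin{aligned}
Q_0(s_1,z,\bar u)+\kappa(z)&\ge Q_0(s_1,z,0)+\kappa'(z),\\
Q_0(s_1',z,0)+\kappa'(z)&\ge Q_0(s_1',z,\bar u)+\kappa(z).
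\end{aligned} \tag{8}
$$

Add these inequalities. By (5), an affine function of $z$ with slope $2\ell_2a_2(\rho(\vartheta')-\rho(\vartheta))\bar u$ is nonnegative on $\mathbb R$. Hence $\rho(\vartheta')=\rho(\vartheta)$.

For the second assertion, take $\vartheta'=\vartheta$. After the same first message, let agent 2 follow $\sigma_2$ on a privately simulated state process. It starts this process from $z$ if $u(0)=\bar u$, and from $0$ otherwise. Optimality of $\sigma_1$ gives (8), with $z$ replaced by $0$ in the two sides that have allocation $0$. Adding shows that $Q_0(s_1,z,\bar u)-Q_0(s_1',z,\bar u)$ is bounded below in $z$. But this difference is affine with slope $-2\ell_1\ell_2a_1a_2/\Delta\ne0$, a contradiction. $\blacksquare$

## VI. General Systems with Several Rounds of Bids

### A. Finite Systems

Suppose the state and allocation sets are finite. Number the allocations, and let $u_t^*(s)$ be the first maximizer of $Q_t(s,\cdot)$.

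Two states of agent $i$ belong to the same *class at time $t$* if interchanging them never changes $u_t^*$. Let $t_i$ be the last time at which agent $i$ has more than one class, with $t_i=-1$ if there is no such time.

**Definition 5.** A finite system is *identifiable* if the following hold for all $i$, $t<t_i$, $u$ and $s_i\ne y_i$.

1. The laws $P_{i,t}(\cdot\mid s_i,u)$ and $P_{i,t}(\cdot\mid y_i,u)$ differ.
2. If $t+1=t_i$, then for every $s_{-i}$ there is a next profile $z_{-i}$, of positive probability given $(s_{-i},u)$, such that these two laws have different images under $z_i\mapsto u_{t+1}^*(z_i,z_{-i})$.

For any utilities, the system is identifiable if all transition probabilities are positive and

$$
P_{i,t}(A\mid s_i,u)\ne P_{i,t}(A\mid y_i,u)
$$

whenever $s_i\ne y_i$ and $A$ is a nonempty proper subset of $S_i$. To check condition 2, choose $z_{-i}$ for which the map is not constant, and let $A$ be one of its level sets. Thus identifiability holds outside finitely many hyperplanes in the space of transition probabilities.

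It also holds if condition 1 does and $u_{T-1}^*$ is one-to-one in each $s_i$. This second case allows permanent private parameters.

**Theorem 5.** *Every identifiable finite system is solved by a mechanism with finitely many rounds per period in which truth-telling is uniquely sequentially dominant.*

The construction uses three kinds of payment. Team payments deter a lie that is made alone. Fines deter lies that are made together. A score on the next period's behavior makes the last bid of each period truthful, so that the fines are assessed correctly.

*Proof. Removing ties.* Subtract $\epsilon^{t+1}n(u)$ from the welfare at time $t$, where $n(u)$ is the number of $u$. The perturbed action-value function is

$$
\tilde Q_t=Q_t-\epsilon^{t+1}n(u)+O(\epsilon^{t+2}).
$$

For a small fixed $\epsilon>0$, its unique maximizer is $u_t^*(s)$, with a margin $\gamma>0$ uniform in $s$ and $t$.

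*Bidding.* Call agent $i$ *continuing* at time $t$ if $t<t_i$. Time $t$ has $K+2$ rounds.

- In round 0, each agent with $t_j=t$ bids its class. The ISO draws a *proxy* $\bar s_j(t)$ from $P_{j,t-1}(\cdot\mid y_j(t-1),u(t-1))$ conditioned on that class. If $t=0$ or the class has probability zero, it uses a fixed member of the class.
- Agents with $t_j<t$ do not bid. Their proxies are drawn from $P_{j,t-1}(\cdot\mid\bar s_j(t-1),u(t-1))$, or fixed arbitrarily if $t=0$.
- In each round $k=1,\dots,K$, every continuing agent bids a state $\hat s_i^k$. For the other agents, put $\hat s_j^k=\bar s_j(t)$.
- In round $K+1$, every continuing agent bids a state $y_i(t)$.

The ISO then draws $k$ uniformly from $\{1,\dots,K\}$ and sets $\hat s(t)=\hat s^k$ and $u(t)=u_t^*(\hat s(t))$. Under truth-telling, each proxy lies in the class of the true state, so the allocation is efficient.

*Payments.* The following are made at time $t$.

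- **Team payment.** Each agent $i$ receives $\sum_{j\ne i}F_{j,t}(\hat s_j(t),u(t))-\epsilon^{t+1}n(u(t))$.
- **Score.** An agent that was continuing at time $t-1$ pays $\lambda_{t-1}|\mathbf 1_Z-\pi|^2$, where $\mathbf 1_Z$ is the unit mass at $Z$. If $t<t_i$, then $Z=y_i(t)$ and $\pi=P_{i,t-1}(\cdot\mid y_i(t-1),u(t-1))$. If $t=t_i$, then $Z=u(t)$ and $\pi$ is the image of that law under $z_i\mapsto u_t^*(z_i,\hat s_{-i}(t))$.
- **Fines.** A continuing agent has a *discrepancy* in round $k$ if $\hat s_i^k\ne y_i(t)$. It pays $\phi/K$ for each discrepancy. It pays a further $\phi$ if it has one in the last round in which anybody has one.

The score lies in $[0,2\lambda_{t-1}]$, and the fines total at most $2\phi$.

*Constants.* Suppose everybody is truthful after time $t$. A false bid $y_i(t)$ raises the expected score at time $t+1$ by $\lambda_t\mathbb E|\pi-\pi^{\rm true}|^2$, where $\pi^{\rm true}$ corresponds to the true bid. When $t+1=t_i$, this follows by conditioning on $\hat s_{-i}(t+1)$, whose classes are those of the others' true states. By identifiability and finiteness, the increase is at least $\lambda_t\delta$, for some $\delta>0$ depending only on the system.

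Put $\lambda_{-1}=0$, and choose positive $\lambda_0,\dots,\lambda_{T-1}$ and $\phi$ with

$$
2\sum_t\lambda_t<\gamma,\qquad2\lambda_{t-1}+2\phi<\lambda_t\delta\quad\text{for all }t.
$$

Remaining net utilities, excluding fines, are bounded in absolute value by a constant $C$ independent of $K$. Choose $K>2C/\phi$.

*The team payoff.* Let $t\le t_i$. Suppose that every other continuing agent has $\hat s_j(t)=y_j(t)=s_j(t)$, and that everybody is truthful after time $t$. Then the process $(s_i(\tau),\hat s_{-i}(\tau))$, $\tau\ge t$, has the transition law of the system. This is because resampling a state conditionally on its class preserves its law. Each later allocation is $u_\tau^*$ applied to this process. Hence agent $i$'s expected utility plus team payments, from time $t$ on, equals

$$
\tilde Q_t\big((s_i,\hat s_{-i}(t)),u(t)\big). \tag{9}
$$

*Dominance.* Fix any history, and suppose all later bids are truthful.

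In round $K+1$, the bid $y_i(t)$ affects no allocation and none of agent $i$'s team payments. A lie saves at most $2\lambda_{t-1}+2\phi$ in the current score and fines. It costs at least $\lambda_t\delta$ in the next score. Truth is therefore strictly best.

In a round $1\le k\le K$, the bids $y(t)$ will be truthful, so discrepancies are exactly lies. There are two cases.

1. Another agent lies in this round. Then $k$ will be the last round with a discrepancy. By lying too, agent $i$ pays more than $\phi$ in additional fines and gains at most $2C/K<\phi$.
2. No other agent lies in this round. A lie raises agent $i$'s fines by at least $\phi/K$. It has no other effect on agent $i$ unless round $k$ is drawn and the allocation changes. In that event, agent $i$ loses at least $\gamma$ by (9), and saves less than $\gamma$ in scores.

Truth is strictly best in both cases.

In round 0, let $t_i=t$ and condition on the others' proxies. Agent $i$'s bid affects its net utility only through $u(t)$. A false class that changes the allocation loses at least $\gamma$ by (9), and saves less than $\gamma$ in scores. By the definition of classes, every false class changes the allocation for some states and bids of the others. Hence the true class is the unique dominant bid. $\blacksquare$

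### B. A System That No Mechanism Solves

Additional rounds do not always help when the states are continuous. Let $N=T=2$. At time 0 the ISO decides whether to open a trade, $a\in\{0,1\}$. At time 1 it chooses the quantity $v\in\mathbb R$.

Agent $i$ starts with $s_i=(\alpha_i,\beta_i,\lambda_i)\in\mathbb R^2\times(0,\infty)$. At time 1 it observes an independent standard Gaussian variable $w_i$, and its state becomes $(s_i,a,w_i)$. Its utility is $a\alpha_i$ at time 0 and $a[\beta_iv+\lambda_i(w_iv-v^2/2)]$ at time 1. The optimal welfare is $V=\max(Q,0)$, where

$$
Q(s)=\alpha_1+\alpha_2+\frac{(\beta_1+\beta_2)^2+\lambda_1^2+\lambda_2^2}{2(\lambda_1+\lambda_2)}.
$$

The model is known to everybody, and each agent observes its own state completely.

**Theorem 6.** *No mechanism with a fixed finite number of rounds solves this system.*

*Proof.* Suppose one does. Split each round at time 0 into three steps: fix agent 2's message, fix agent 1's message, and fix the ISO's draw. Call the result of any number of these steps a *position*. From a position, all messages not yet fixed follow $\sigma$. By (1), each agent's remaining strategy is then optimal against the other's, for every $s$.

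Call a position *good* if play from it is efficient for almost every $s$. The initial position is good. A position at which $a$ is determined is not good. It therefore suffices to show that every good position has a good successor.

At any position, let $J_i(s)$ be agent $i$'s expected net utility, and put

$$
g_i(s)=\mathbb E\big[a\,(1,\ v,\ w_iv-v^2/2)\big].
$$

The first two coordinates of $g_1$ and $g_2$ coincide. Write $\pi(s)=\mathbb E[a]$ for the first. We need four facts, valid at every position.

**(F1)** *The function $J_i(\cdot,s_{-i})$ is convex, and $g_i(s)$ is a subgradient.*

Indeed, an agent with initial state $s_i'$ can imitate $s_i$ throughout and obtain $J_i(s)+(s_i'-s_i)\cdot g_i(s)$. In particular, $J_i$ is locally Lipschitz in $s_i$, with gradient $g_i$ almost everywhere.

**(F2)** *If $Q(s)\ne0$ and $g_i(s)=\nabla_iV(s)$ for both agents, play is efficient at $s$.*

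The welfare is $\sum_is_i\cdot g_i(s)$. This equals $V(s)$ by Euler's identity, since $V$ is homogeneous of degree one.

**(F3)** *Fix $s_{-i}$. If $\pi=\mathbf 1\{Q>0\}$ for almost every $s_i$, then $J_i-V$ is constant in $s_i$.*

On the connected open set $\{Q<0\}$ we have $g_i=0$ almost everywhere, so $J_i-V$ is constant there. Also $\partial_{\alpha_i}(J_i-V)=0$ almost everywhere, and every line in the $\alpha_i$ direction meets that set.

**(F4)** *If play is efficient at $s$ and $Q(s)\ne0$, then for all $s_i'$,*

$$
J_i(s_i',s_{-i})-J_i(s)\ge\mathbf 1\{Q(s)>0\}\,\big[Q(s_i',s_{-i})-Q(s)\big].
$$

For $Q(s)<0$ this is (F1). For $Q(s)>0$, let $s_i'$ imitate $s_i$ at time 0, and let $j$ be the other agent. Consider almost any resulting history and almost any $w_j$. For almost every $\hat w$, imitating $(s_i,\hat w)$ at time 1 yields the quantity that is efficient for $(s,\hat w,w_j)$. This quantity is a nonconstant affine function of $\hat w$.

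The imitator's net utility at time 1 is the true time-1 welfare at that quantity, plus a term $\kappa(\hat w)$. This term is minus the sum of its expected payment and agent $j$'s utility, so it does not depend on the imitator's state. Optimality for the states $(s_i,w_i)$ and Lemma 1 make $\kappa$ constant almost everywhere. The available quantities are dense. So $s_i'$ obtains at least its optimal time-1 welfare plus $\kappa$, with equality for $s_i$. Taking expectations proves (F4).

Now take a good position. If the next step is the ISO's draw, almost every successor is good, by Fubini's theorem. Otherwise, by symmetry, suppose that agent 2's message is fixed next. Choose a state $m$ such that play is efficient at $(s_1,m)$ for almost every $s_1$, and fix the message that $m$ would send. Mark quantities at the new position by a bar.

Let $E$ be the full-measure set of $s_1$ for which $Q(s_1,m)\ne0$ and the old play is efficient both at $(s_1,m)$ and at $(s_1,s_2)$ for almost every $s_2$. By optimality and (F3), for $s_1\in E$,

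$$
\bar J_2(s)\le J_2(s)=V(s)+c(s_1).
$$

Call $s$ *tight* if $s_1\in E$ and equality holds. A tight $s$ with $Q(s)\ne0$ has two properties.

- **(a)** We have $\bar g_2(s)=\nabla_2V(s)$. Indeed, $\bar g_2(s)$ is a subgradient of $V(s_1,\cdot)$ at a point of differentiability.
- **(b)** If the new play is efficient at $s$, then $(s_1,s_2')$ is tight whenever $Q(s_1,s_2')$ has the same sign as $Q(s)$. This follows from (F4).

Play at $(s_1,m)$ is unchanged, so (b) applies to that point for every $s_1\in E$.

*Agent 1's payoff along a line.* Fix $s_2$ on the line $\mathcal L=\{m+(\tau,1,0):\tau\in\mathbb R\}$. Let $\Omega_+$ be the set of $s_1$ where $Q(s_1,s_2)$ and $Q(s_1,m)$ are both positive, and $\Omega_-$ the set where both are negative. For almost every $s_1$ in these sets, $(s_1,s_2)$ is tight. By (a), the first two coordinates of $\bar g_1$ agree there with those of $\nabla_1V$.

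On the connected set $\Omega_-$ this gives $\bar\pi=0$ almost everywhere, so $\bar J_1$ equals a constant $k$. The sections of $\Omega_+$ at fixed $\lambda_1$ are connected, so $\bar J_1=Q+k_+(\lambda_1)$ on $\Omega_+$.

For each $\lambda_1$, the difference $Q(s_1,s_2)-Q(s_1,m)$ is a nonconstant affine function of $\beta_1$ alone. We can therefore choose $\beta_1$, and then $\alpha_1$, so that both values of $Q$ vanish. This point is a limit of both $\Omega_+$ and $\Omega_-$ within its section. Continuity gives $k_+(\lambda_1)=k$.

Thus $\bar J_1=V+k$ on $\Omega_+\cup\Omega_-$. On each line in the $\alpha_1$ direction, the remaining points form a bounded interval on which $V$ is affine. Convexity gives $\bar J_1\le V+k$ there by the chord, and $\bar J_1\ge V+k$ by the two supporting lines. Hence

$$
\bar g_1(s)=\nabla_1V(s)\quad\text{whenever }s_2\in\mathcal L\text{ and }Q(s)\ne0. \tag{10}
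$$

*Extension to all states.* Fix $s_1\in E$. By (10), $\bar\pi=\mathbf 1\{Q>0\}$ along $\mathcal L$, except at one point. By (F1), $\bar J_2-V$ is constant along $\mathcal L$. Some points of $\mathcal L$ are tight, namely those where $Q$ has the sign of $Q(s_1,m)$. Hence all of them are tight.

By (a), (10) and (F2), the new play is efficient at all points of $\mathcal L$ with $Q\ne0$. Both signs of $Q$ occur among them. By (b), every $s$ with $s_1\in E$ and $Q(s)\ne0$ is tight.

Now (a) gives $\bar g_2=\nabla_2V$ and $\bar\pi=\mathbf 1\{Q>0\}$ at all these points. Then (F3) gives $\bar g_1=\nabla_1V$ there, and (F2) shows that the new position is good. $\blacksquare$

## VII. Concluding Remarks

Dominance of truth-telling for rational agents is not confined to LQG systems. With one round per period, separability is sufficient, and it is necessary for rich systems. For linear-quadratic agents with known matrices, the ISO needs no knowledge of the noise laws. With several rounds, almost every finite system can be solved. Exact efficiency is nevertheless impossible for general systems, as Ma and Kumar conjectured.

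Three questions remain open. We do not know whether several rounds can overcome unknown LQG parameters, or whether Theorem 5 holds without identifiability. We also do not know how few rounds suffice in that theorem, where our construction may use very many.
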